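\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\range}{\operatorname{range}}
\newcommand{\smin}{\sigma_{\min}}

\title{\bf Proximal Dual Consensus for Non-Convex Problems:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal dual consensus (PDC) algorithm of Zhang, Ge, Chang and Luo lets a network of agents minimize a sum of smooth non-convex costs subject to a coupling linear constraint. Their main theorem states that its limit points satisfy the Karush-Kuhn-Tucker (KKT) conditions and that it finds an $\epsilon$-KKT solution in $\mathcal{O}(1/\epsilon)$ iterations. We give a short and elementary proof. The local multipliers obey a second-order recursion, and one inner product with this recursion yields a decreasing potential function. Dual functions, solution maps and Hoffman error bounds are not needed. The proof covers every step size allowed by the original theorem, and it requires the cost to be bounded below only on the feasible set.
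\end{abstract}

\section{Introduction}

Learning from distributed features and allocating resources over a network both lead to the problem
\begin{equation*}
{\sf (P)}\qquad \min_{x_1,\dots,x_N\in\R^n}\ f(x)\triangleq\sum_{i=1}^N f_i(x_i)
\quad\text{s.t.}\quad Bx\triangleq\sum_{i=1}^N B_ix_i=q .
\end{equation*}
Here the smooth, possibly non-convex cost $f_i$ and the matrix $B_i\in\R^{M\times n}$ are private to agent $i$, while $q\in\R^M$ is known to all. Zhang, Ge, Chang and Luo \cite{ZGCL} introduced the PDC algorithm for {\sf (P)} and established its convergence and its $\mathcal{O}(1/\epsilon)$ iteration complexity \cite[Theorem~1]{ZGCL}. This paper gives a simpler proof of that theorem.

\subsection{Related Works}

PDC joins the dual consensus method of \cite{CHW} to the proximal smoothing of Zhang and Luo \cite{ZL}. Its analysis in \cite{ZGCL} follows the pattern of \cite{ZL}, as do later analyses of smoothed primal-dual methods \cite{ZL2,ZPL,LDHC}. The potential function contains the optimal values of auxiliary problems, so the iterates have to be compared with the solution sets of those problems. In \cite{ZGCL} this takes nine lemmas and ten appendices, including three estimates derived from Hoffman's bound. We know of no other proof for PDC.

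A second line of work compares consecutive iterates instead. Hong \cite[Section~3]{Hong} subtracts the optimality conditions of two successive steps and adds a large multiple of the resulting inequality to the descent estimate for the augmented Lagrangian. Zeng, Yin and Zhou \cite{ZYZ} use a potential built from successive differences for a centralized method with an averaged proximal center. Both control multiplier increments through a smallest non-zero eigenvalue. Their non-convex results concern other iterations and take the penalty parameter sufficiently large.

\subsection{Contributions}

We show that comparing consecutive iterates is enough for PDC, whatever the penalty parameter $\rho>0$. The weighting of the two estimates is Hong's idea, and a version with unit weight already occurs in \cite[Appendix~D]{ZGCL}. There, the inner product of the primal and multiplier increments is cancelled. We keep this term and give it a large weight. By cocoercivity it damps the multipliers in the directions seen by the matrices $B_i$, while the network damps their disagreement. A linear-algebra observation (Lemma~\ref{lem:range}) shows that these two effects absorb the only term by which the potential can grow. This replaces all the perturbation and error bounds of \cite{ZGCL}.

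The same observation bounds the potential from below by the cost at a nearby feasible point, a device familiar from non-convex ADMM \cite{WYZ}. Apart from linear algebra, the proof uses only textbook inequalities for smooth convex functions.

\medskip\noindent{\bf Synopsis:} Section~\ref{sec:alg} recalls the algorithm and states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:concl} concludes. The main argument does not depend on the appendices, which compare our step sizes with those of \cite{ZGCL} and treat a degenerate parameter range.

\medskip\noindent{\bf Notation:} For a positive semi-definite matrix $S$, we write $\|a\|_S^2=a^\top Sa$, and $\smin(S)$ is its smallest non-zero eigenvalue. Matrix norms are spectral norms. For any sequence, $\Delta a^r=a^r-a^{r-1}$.

\section{The PDC Algorithm}\label{sec:alg}

\subsection{Network Model and Assumptions}

The $N\ge2$ agents are the vertices of an undirected graph, and $\mathcal{N}_i$ is the set of neighbors of agent $i$. The Laplacian $L$ and the signless Laplacian $L^+$ act on $y=(y_1,\dots,y_N)\in\R^{NM}$ by
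\[
(Ly)_i=\sum_{j\in\mathcal{N}_i}(y_i-y_j),\qquad (L^+y)_i=\sum_{j\in\mathcal{N}_i}(y_i+y_j).
\]
Both are symmetric and positive semi-definite. Put $C=\operatorname{diag}(B_1,\dots,B_N)$ and $J=\mathbf{1}_N\otimes I_M$, so that $B=J^\top C$.

\begin{assumption}\label{as:graph}
Any two agents are joined by a path. Equivalently, $\range L=\ker J^\top$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $f_i$ has a $\gamma^+$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:finite}
Problem {\sf (P)} is feasible, and $f^\star\triangleq\inf\{f(x):Bx=q\}>-\infty$.
\end{assumption}

As in \cite{ZGCL}, $\gamma^-$ is a constant of either sign such that $\la\nabla f(x)-\nabla f(x'),x-x'\ra\ge\gamma^-\|x-x'\|^2$ for all $x,x'$. The first two assumptions are those of \cite{ZGCL}. The third is implicit there in a stronger form: feasibility is used in \cite[Section~4.1]{ZGCL}, and a lower bound $\underline f$ on the whole space is used in \cite[Appendix~I]{ZGCL}. It cannot simply be dropped. If the constraint is inconsistent, or if $f$ is linear and non-constant on the feasible set, the KKT residual is bounded away from zero.

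\subsection{The Updates}

Fix penalty parameters $p>-\gamma^-$ and $\rho>0$ and step sizes $\alpha,\beta>0$. Start from arbitrary $z^0$ and $y^0$, and from $u^0=0$. For $r=0,1,\dots$, each agent $i$ computes
\begin{subequations}\label{eq:pdc}
\begin{align}
u_i^{r+1}&=u_i^r+\alpha(Ly^r)_i,\label{eq:u}\\
x_i^{r+1}&=\arg\min_{x_i}\Big\{f_i(x_i)+\frac p2\|x_i-z_i^r\|^2
+\frac{\|B_ix_i-q/N-u_i^{r+1}+\rho(L^+y^r)_i\|^2}{4\rho|\mathcal{N}_i|}\Big\},\label{eq:x}\\
y_i^{r+1}&=\frac{B_ix_i^{r+1}-q/N-u_i^{r+1}+\rho(L^+y^r)_i}{2\rho|\mathcal{N}_i|},\label{eq:y}\\
z_i^{r+1}&=z_i^r+\beta(x_i^{r+1}-z_i^r).\label{eq:z}
\end{align}
\end{subequations}
This is \cite[Algorithm~1]{ZGCL}, where $u_i$ is called $\boldsymbol{p}_i$.

\subsection{Convergence Analysis}

\begin{definition}[\cite{ZGCL}]
We call $x$ an $\epsilon$-KKT solution of {\sf (P)} if $\|Bx-q\|^2\le\epsilon$ and $\|\nabla f(x)+B^\top\bar y\|^2\le\epsilon$ for some $\bar y\in\R^M$.
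\end{definition}

Define
\begin{equation}\label{eq:const}
m=p+\gamma^-,\quad \ell=p+\gamma^+,\quad W=\rho L^+,\quad
Q=\frac1\ell CC^\top+\rho L,\quad \kappa=\frac{\|W\|}{\smin(Q)} .
\end{equation}
Then $0<m\le\ell$. No rank condition is imposed, so both $W$ and $Q$ may be singular. With the average multiplier $\bar y^r=\frac1N\sum_i y_i^r$, we measure stationarity, feasibility and consensus by
\[
R^r=\|\nabla f(z^r)+B^\top\bar y^r\|^2+\|Bz^r-q\|^2+\|y^r-J\bar y^r\|^2 .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:graph}--\ref{as:finite} hold. Let $p>-\gamma^-$ and $\rho$ be positive, and let
\begin{equation}\label{eq:steps}
0<\alpha\le\rho,\qquad 0<\beta\le1,\qquad \frac1\beta>\frac12+\frac{8\kappa p}{m}.
\end{equation}
Then the iterates \eqref{eq:pdc} satisfy $\sum_{r\ge1}R^r<\infty$. In particular:
\begin{enumerate}
\item[(a)] Each limit point of $\{(z^r,y^r)\}$ has the form $(z,J\bar y)$ with $\nabla f(z)+B^\top\bar y=0$ and $Bz=q$.
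\item[(b)] There is a constant $K$ such that, for every $r\ge2$, one of $z^1,\dots,z^{r-1}$ is a $(K/r)$-KKT solution of {\sf (P)}.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:steps} holds for all sufficiently small $\alpha$ and $\beta$. It also holds throughout the explicit range of \cite[(62)--(63)]{ZGCL}, as Appendix~\ref{app:range} verifies. Positivity of $p$ is automatic unless every $f_i$ is strongly convex, and it is needed in \cite[Lemma~8]{ZGCL} as well. For completeness, Appendix~\ref{app:p} obtains the same conclusions for $-\gamma^-<p\le0$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first eliminate $u$ and define the potential function. We then show that it decreases and is bounded below, and read off the two claims. Throughout, $r\ge1$.

\subsection{The Potential Function}

Let $F(x,z)=f(x)+\frac p2\|x-z\|^2$. As a function of $x$ it is $m$-strongly convex and $\ell$-smooth. Hence, with $h=\nabla_xF(x+\xi,z)-\nabla_xF(x,z)$,
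\begin{align}
F(x+\xi,z)&\le F(x,z)+\la\nabla_xF(x,z),\xi\ra+\frac\ell2\|\xi\|^2,\label{eq:upper}\\
\la h,\xi\ra&\ge\max\Big\{m\|\xi\|^2,\ \frac1\ell\|h\|^2\Big\};\label{eq:coco}
\end{align}
see \cite[Section~2.1]{Nesterov}.

The optimality condition of \eqref{eq:x}, combined with \eqref{eq:y}, gives \eqref{eq:stat} below. Equation \eqref{eq:dual} is \eqref{eq:y} rewritten with $2|\mathcal{N}_i|y_i=(Ly+L^+y)_i$, and \eqref{eq:xz} restates \eqref{eq:z}:
\begin{gather}
\nabla_xF(x^r,z^{r-1})=-C^\top y^r,\label{eq:stat}\\
Cx^r-Jq/N-u^r=\rho Ly^r+W\Delta y^r,\label{eq:dual}\\
x^r-z^{r-1}=\tfrac1\beta\Delta z^r,\qquad x^r-z^r=\big(\tfrac1\beta-1\big)\Delta z^r.\label{eq:xz}
\end{gather}
We remove $u^r$ from \eqref{eq:dual} in two ways. Since $u^r\in\range L=\ker J^\top$, multiplying by $J^\top$ gives
\begin{equation}\label{eq:feas}
Bx^r-q=J^\top W\Delta y^r .
\end{equation}
Subtracting consecutive instances and using \eqref{eq:u} gives
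\begin{equation}\label{eq:wave}
C\Delta x^{r+1}=\alpha Ly^r+\rho L\Delta y^{r+1}+W(\Delta y^{r+1}-\Delta y^r).
\end{equation}
This is a discrete damped wave equation for $y$. Following the usual energy method for such equations, we will pair it with position plus a multiple of velocity. With $k=1+8\kappa$, the resulting potential is $\Psi^r=F^r+E^r$, where
\[
F^r=F(x^r,z^{r-1}),\qquad
E^r=\la y^r,W\Delta y^r\ra+\frac{\rho+k\alpha}2\|y^r\|_L^2+\frac k2\|\Delta y^r\|_W^2 .
\]

\subsection{Descent and Lower Bound}

\begin{lemma}\label{lem:range}
There is a vector $v^r$ with $Qv^r=W\Delta y^r$. Moreover,
\[
\|v^r\|_Q^2\le\kappa\|\Delta y^r\|_W^2\qquad\text{and}\qquad
\|\Delta y^r\|_W^2\le\kappa\|\Delta y^r\|_Q^2 .
\]
\end{lemma}

\begin{proof}
Write $d=\Delta y^r$ and take any feasible $x'$. By \eqref{eq:feas}, $Wd-C(x^r-x')$ lies in $\ker J^\top=\range L$. Thus $Wd\in\range C+\range L=\range Q$, say $Wd=Qv$. The first inequality follows from
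\[
\smin(Q)\|v\|_Q^2\le\|Qv\|^2=\|Wd\|^2\le\|W\|\,\|d\|_W^2 ,
\]
and the second from $\|d\|_W^2=\la d,Qv\ra\le\|d\|_Q\|v\|_Q\le\sqrt\kappa\,\|d\|_Q\|d\|_W$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\eta=p\big(\frac1\beta-\frac12-\frac{8\kappa p}m\big)$. Then
\begin{equation}\label{eq:descent}
\Psi^r-\Psi^{r+1}\ge\alpha\|y^r\|_L^2+\|\Delta y^{r+1}\|_W^2+\eta\|\Delta z^r\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $d=\Delta y^{r+1}$ and $\xi=\Delta x^{r+1}$. We take the inner product of \eqref{eq:wave} with
\[
w=y^r+kd=y^{r+1}+8\kappa d .
\]

\emph{Right-hand side.} Since $2\la y^r,Ld\ra=\|y^{r+1}\|_L^2-\|y^r\|_L^2-\|d\|_L^2$ and $2\la d,W(d-\Delta y^r)\ra\ge\|d\|_W^2-\|\Delta y^r\|_W^2$, we have
\begin{align*}
\la w,\alpha Ly^r+\rho Ld\ra&=\alpha\|y^r\|_L^2+\tfrac{\rho+k\alpha}2\big(\|y^{r+1}\|_L^2-\|y^r\|_L^2\big)
+\big(k\rho-\tfrac{\rho+k\alpha}2\big)\|d\|_L^2,\\
\la w,W(d-\Delta y^r)\ra&\ge\la y^{r+1},Wd\ra-\la y^r,W\Delta y^r\ra-\|d\|_W^2
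+\tfrac k2\big(\|d\|_W^2-\|\Delta y^r\|_W^2\big).
\end{align*}
As $\alpha\le\rho$, the coefficient of $\|d\|_L^2$ is at least $(k-1)\rho/2=4\kappa\rho$. Adding the two lines gives
\begin{equation}\label{eq:rhs}
\la w,C\xi\ra\ge E^{r+1}-E^r+\alpha\|y^r\|_L^2+4\kappa\rho\|d\|_L^2-\|d\|_W^2 .
\end{equation}

\emph{Left-hand side.} By \eqref{eq:stat}, the convex function $F(\cdot,z^r)$ has gradient $-C^\top y^{r+1}$ at $x^{r+1}$. Together with \eqref{eq:xz}, this yields
\begin{equation}\label{eq:lhs1}
\la y^{r+1},C\xi\ra\le F(x^r,z^r)-F^{r+1}
=F^r-F^{r+1}-p\big(\tfrac1\beta-\tfrac12\big)\|\Delta z^r\|^2 .
\end{equation}
Next let $h=\nabla_xF(x^{r+1},z^r)-\nabla_xF(x^r,z^r)$. Subtracting consecutive instances of \eqref{eq:stat} gives $C^\top d=p\Delta z^r-h$. By \eqref{eq:coco}, $\la h,\xi\ra\ge\frac m2\|\xi\|^2+\frac1{2\ell}\|h\|^2$. Therefore
\begin{equation}\label{eq:lhs2}
\la d,C\xi\ra=p\la\Delta z^r,\xi\ra-\la h,\xi\ra
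\overset{\rm(i)}\le\frac{p^2}{2m}\|\Delta z^r\|^2-\frac{\|h\|^2}{2\ell}
\overset{\rm(ii)}\le\frac{p^2}m\|\Delta z^r\|^2-\frac{\|C^\top d\|^2}{4\ell},
\end{equation}
where (i) uses Young's inequality, and (ii) uses $\|h\|^2\ge\frac12\|C^\top d\|^2-p^2\|\Delta z^r\|^2$ and $m\le\ell$. Adding $8\kappa$ times \eqref{eq:lhs2} to \eqref{eq:lhs1} gives
\begin{equation}\label{eq:lhs}
\la w,C\xi\ra\le F^r-F^{r+1}-\eta\|\Delta z^r\|^2-\frac{2\kappa}\ell\|C^\top d\|^2 .
\end{equation}

Comparing \eqref{eq:rhs} with \eqref{eq:lhs} and recalling the definition of $Q$, we obtain
\[
\Psi^r-\Psi^{r+1}\ge\alpha\|y^r\|_L^2+\eta\|\Delta z^r\|^2+2\kappa\|d\|_Q^2-\|d\|_W^2 .
\]
Finally, $\kappa\|d\|_Q^2\ge\|d\|_W^2$ by Lemma~\ref{lem:range}.
\end{proof}

\begin{lemma}\label{lem:lower}
The point $\hat x^r=x^r-\frac1\ell C^\top v^r$ is feasible, and $\Psi^r\ge F(\hat x^r,z^{r-1})$.
\end{lemma}

\begin{proof}
Write $v=v^r$. By \eqref{eq:feas}, $B\hat x^r-q=J^\top(Q-\frac1\ell CC^\top)v=\rho J^\top Lv=0$. Apply \eqref{eq:upper} with \eqref{eq:stat}, and add the non-negative term $\frac\rho2\|y^r+v\|_L^2$:
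\begin{align*}
F(\hat x^r,z^{r-1})&\le F^r+\frac1\ell\la C^\top y^r,C^\top v\ra+\frac1{2\ell}\|C^\top v\|^2+\frac\rho2\|y^r+v\|_L^2\\
&=F^r+\la y^r,Qv\ra+\frac\rho2\|y^r\|_L^2+\frac12\|v\|_Q^2 .
\end{align*}
This is at most $\Psi^r$, because $Qv=W\Delta y^r$ and $\|v\|_Q^2\le k\|\Delta y^r\|_W^2$ by Lemma~\ref{lem:range}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Since $p>0$, Lemma~\ref{lem:lower} gives $\Psi^r\ge f^\star$, and \eqref{eq:steps} gives $\eta>0$. The right-hand sides of \eqref{eq:descent} therefore sum to at most $\Psi^1-f^\star$, so
\begin{equation}\label{eq:sum}
\sum_{r\ge1}\big(\|y^r\|_L^2+\|\Delta y^r\|_W^2+\|\Delta z^r\|^2\big)<\infty .
\end{equation}
By \eqref{eq:xz}, both $\|x^r-z^r\|$ and $\|x^r-z^{r-1}\|$ are at most $\|\Delta z^r\|/\beta$. Assumption~\ref{as:graph}, \eqref{eq:stat} and \eqref{eq:feas} then give, in this order,
\begin{align*}
\|y^r-J\bar y^r\|&\le\smin(L)^{-1/2}\,\|y^r\|_L,\\
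\|\nabla f(z^r)+B^\top\bar y^r\|&\le\frac{\gamma^++|p|}\beta\|\Delta z^r\|+\|C\|\,\|y^r-J\bar y^r\|,\\
\|Bz^r-q\|&\le\frac{\|B\|}\beta\|\Delta z^r\|+\sqrt{N\|W\|}\,\|\Delta y^r\|_W .
\end{align*}
Thus $R^r$ is at most a constant times the $r$-th term of \eqref{eq:sum}, and $\sum_{r\ge1}R^r<\infty$. In particular $R^r\to0$. As $R^r$ is a continuous function of $(z^r,y^r)$, all three residuals vanish at any limit point. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $K=2\sum_{t\ge1}R^t$. For $r\ge2$, some $t\in\{1,\dots,r-1\}$ has $R^t\le K/(2(r-1))\le K/r$. Then $z^t$ is a $(K/r)$-KKT solution, with multiplier $\bar y^t$. \qed

\medskip
Averaging only over $r/2\le t<r$ shows that in fact $\min_{1\le t<r}R^t=o(1/r)$.

\section{Conclusions}\label{sec:concl}

The convergence of PDC follows from one energy estimate for the recursion \eqref{eq:wave}. Every $\alpha\in(0,\rho]$ is admissible, and the graph and the constraint matrices restrict $\beta$ only through the number $\kappa$. We have not treated the inexact variant of the algorithm \cite[Theorem~2]{ZGCL}, for which \eqref{eq:stat} acquires an error term.

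\appendix

\section{Comparison with the Original Step Sizes}\label{app:range}

Let $p>0$ and $\lambda=\|L^+\|$. Besides $\beta<1$, the conditions \cite[(62)--(63)]{ZGCL} imply $\alpha\le\rho/5$ and $1/\beta>1/2+\delta$, where
\[
\delta=\frac{20p\sigma_2^2a_2\lambda^2}\rho,\qquad
\sigma_2=\frac{\|C\|(\ell+1)}m,\qquad
a_2=\theta_1^4\Big(\frac1{\rho m}+\rho\ell\Big)^2+2\theta_1^2 .
\]
They divide by $\sigma_2$, so they presuppose $C\ne0$. The number $\theta_1$ is a Hoffman constant for a system of linear equations whose matrix stacks $L$ on $C^\top$ \cite[Appendices F and K]{ZGCL}. Hence $\theta_1^2\ge1/\tau$, where $\tau=\smin(G)$ and $G=L^2+CC^\top$. We show that $\delta\ge20\kappa p/m$, which implies \eqref{eq:steps}.

Put $s=\rho\ell$. The inequality $(a-b)^2\le(|a|+|b|)^2$, applied on each edge, gives $\|L\|\le\lambda$. Also $\lambda\ge1$, since the diagonal entries of $L^+$ are the degrees. Therefore
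\[
G\preceq\lambda L+CC^\top\preceq\frac\lambda\rho\max\{1,s\}\,Q .
\]
The matrices $G$ and $Q$ have the same kernel $\{Ja:B^\top a=0\}$, so their smallest non-zero eigenvalues obey the same inequality. This gives $\kappa\le\lambda^2\max\{1,s\}/\tau$.

For $0\ne a\in\range B$, the vector $Ja$ is orthogonal to that kernel, and $\|Ja\|_G\le\|C\|\,\|Ja\|$. Hence $\tau\le\|C\|^2$, and so $\sigma_2^2\theta_1^4\ge1/(m^2\tau)$. Using $1/(\rho m)\ge1/s$ twice, we conclude that
\[
\delta\ge\frac{20p}m\cdot\frac{\lambda^2}\tau\cdot\frac1s\Big(\frac1s+s\Big)^2
\ge\frac{20p}m\cdot\frac{\lambda^2}\tau\max\{1,s\}\ge\frac{20\kappa p}m .
\]

\section{The Case $-\gamma^-<p\le0$}\label{app:p}

In this case the conclusions of Theorem~\ref{thm:main} hold with the last condition of \eqref{eq:steps} replaced by $m'\triangleq m-|p|\beta/(2-\beta)>0$, which again holds for small $\beta$. Lemmas \ref{lem:range}--\ref{lem:lower} and the steps after \eqref{eq:sum} do not use the sign of $p$, so only \eqref{eq:sum} needs a proof.

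Keep $d$ and $\xi$ as in Lemma~\ref{lem:descent}, and let $a=\Delta z^r$ and $a'=\Delta z^{r+1}=(1-\beta)a+\beta\xi$. Pairing $\xi=\frac12(a+a')+\frac{2-\beta}{2\beta}(a'-a)$ with $a+a'=(2-\beta)a+\beta\xi$ gives
\[
\la a,\xi\ra\ge\frac{\|a'\|^2-\|a\|^2}{2\beta}-\frac\beta{2-\beta}\|\xi\|^2 .
\]
Now pair \eqref{eq:wave} with $d$ alone. Expand the right-hand side as in Lemma~\ref{lem:descent}. On the left, use $\la d,C\xi\ra\le-|p|\la a,\xi\ra-m\|\xi\|^2$, which follows from \eqref{eq:coco} and the equality in \eqref{eq:lhs2}. The result is
\[
H^r-H^{r+1}\ge m'\|\Delta x^{r+1}\|^2,\qquad
H^r\triangleq\frac\alpha2\|y^r\|_L^2+\frac12\|\Delta y^r\|_W^2+\frac{|p|}{2\beta}\|\Delta z^r\|^2\ge0 .
\]
So $\|\Delta y^r\|_W$ is bounded and $\sum_r\|\Delta x^{r+1}\|^2<\infty$. Since $\|a'\|^2\le(1-\beta)\|a\|^2+\beta\|\xi\|^2$, also $\sum_r\|\Delta z^r\|^2<\infty$. By Lemma~\ref{lem:range}, the vectors $\hat x^r-z^{r-1}=\Delta z^r/\beta-C^\top v^r/\ell$ are then bounded, so $\Psi^r$ is bounded below by Lemma~\ref{lem:lower}. Summing \eqref{eq:descent}, whose last term is now known to be summable, gives \eqref{eq:sum}.

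\begin{thebibliography}{10}

\bibitem{ZGCL} J.~Zhang, S.~Ge, T.-H. Chang, and Z.-Q. Luo, ``Decentralized non-convex learning with linearly coupled constraints: Algorithm designs and application to vertical learning problem,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022. Numbering refers to the June 2022 version of arXiv:2103.05378.

\bibitem{CHW} T.-H. Chang, M.~Hong, and X.~Wang, ``Multi-agent distributed optimization via inexact consensus ADMM,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{ZL} J.~Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020. arXiv:1812.10229.

\bibitem{ZL2} J.~Zhang and Z.-Q. Luo, ``A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization,'' arXiv:2006.16440, 2020.

\bibitem{ZPL} J.~Zhang, W.~Pu, and Z.-Q. Luo, ``On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints,'' arXiv:2207.06304, 2022.

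\bibitem{LDHC} L.~Li, K.~Deng, J.~Hu, and C.~Cui, ``Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization,'' arXiv:2611.40934, 2026.

\bibitem{Hong} M.~Hong, ``Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications,'' arXiv:1604.00543, 2016.

\bibitem{ZYZ} J.~Zeng, W.~Yin, and D.-X. Zhou, ``Moreau envelope augmented Lagrangian method for nonconvex optimization with linear constraints,'' arXiv:2101.08519, 2021.

\bibitem{WYZ} Y.~Wang, W.~Yin, and J.~Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, 2019.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}
\end{document}
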